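# Random Fourier Rotations via Convexity: A Short Self-Contained Proof of Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. showed that rotary position embeddings with suitably sampled frequencies multiply attention logits, in expectation, by any prescribed real continuous positive definite function $f$ with $f(0)=1$. Their proof invokes Bochner's theorem, which contains all of the analytic work. We give a short proof that starts from the definition of positive definiteness. One absolutely convergent integral of $f$ turns out to be a convex function, and its slope gives the distribution function of the frequencies. The argument needs no compactness, representation or inversion theorem, and it treats decaying, periodic and all other kernels together. We also recover their concentration bound and their periodic corollary.

## 1 Introduction

Rotary Position Embedding (RoPE) [12] rotates each pair of query and key coordinates through an angle proportional to the token's position. In their work on ClockRoPE, Chen et al. [4] draw the rotation frequencies from the Fourier transform $\tau$ of a positive definite kernel $f$. Their main theorem, Proposition 3.1 of [4], says that the resulting logit has mean $q_m^\top k_n\,f(p_m-p_n)$.

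Their proof begins by quoting Bochner's theorem: $\tau$ is a probability distribution, and $f(t)=\mathbb E_{\xi\sim\tau}\,e^{2\pi i\xi t}$. However, this identity is already the main theorem in dimension two, with coordinate vectors as query and key. A real simplification must therefore shorten the path from positive definiteness to that identity. The usual path approximates $f$ by integrable kernels, inverts their Fourier transforms, and extracts a limiting measure by compactness.

We instead write the measure down. Our contributions are:

- **A self-contained proof.** We prove the full theorem, including the existence of $\tau$. The tools are basic integration theory, one-sided derivatives of convex functions, and the Fourier transform of a Gaussian.
- **One construction for every kernel.** The same formula gives the sampling law whether or not that law has a density.
- **The companion results.** The periodic case follows without Herglotz's theorem, and the concentration bound follows without McDiarmid's inequality.

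## 2 Related Work

### 2.1 Random Frequencies in RoPE

Rahimi and Recht [9] introduced random Fourier features, which approximate a kernel by sampling its spectrum. For RoPE with Gaussian frequencies, Reid et al. [10, Theorem 3] computed the expected logit by separating its sine and cosine terms. Chen et al. [4] treat general kernels in complex coordinates. The last step of our proof is the computation of Reid et al. in matrix form, and it rests on the relative-position identity of Su et al. [12].

### 2.2 Proofs of Bochner's Theorem

The theorem goes back to Bochner [2]. The standard proof, presented recently by Franosch [6, Appendix D], handles integrable kernels first and reaches the rest through Lévy's continuity theorem. Other proofs use the Riesz representation theorem, the spectral theorem, or nonstandard analysis [13]. We borrow two classical devices. One is averaging the kernel over a square to obtain positivity, as in Cramér [5] and in [6]. The other is Gaussian damping, familiar from proofs of Fourier inversion.

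### 2.3 Twice-Integrated Transforms

Integrating twice to make a trigonometric expansion converge is Riemann's idea [11]. Bochner's book [2] develops such generalized transforms for integrals. Once $\tau$ is known to exist, our function $G$ equals $\frac12\mathbb E(|\xi-a|-|\xi|)$, by a variant of the classical formula for absolute moments [1]. Encoding a law by such a function is standard in one-dimensional potential theory [3]. We use this correspondence in reverse, to construct $\tau$ from $f$. We know no earlier source for the argument as arranged here, but we claim none of these ingredients as new.

## 3 Methodology

### 3.1 Motivation

The natural candidate for the frequency density is $\int f(x)\cos(2\pi ax)\,dx$. This integral need not converge, and for $f(x)=\cos x$ there is no density. Integrating the cosine twice in $a$ supplies a factor $x^{-2}$, which makes the integral converge for every bounded $f$. The requirement that the density be nonnegative becomes the requirement that the new integral be convex. Convexity passes to pointwise limits, so we never have to take a limit of measures.

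### 3.2 Attention Modulation via a Convex Function

A function $f:\mathbb R\to\mathbb R$ is *positive definite* if every finite matrix $[f(x_r-x_s)]_{r,s}$ is symmetric and positive semidefinite. The $2\times2$ case shows that $f$ is even and $|f|\le f(0)$.

Write $\hat\varphi(x)=\int\varphi(\xi)e^{-2\pi i\xi x}\,d\xi$. Integrals without limits are over $\mathbb R$. As usual, a finite measure $\tau$ is the *Fourier transform* of a bounded function $f$ if

$$\int\varphi\,d\tau=\int f(x)\,\hat\varphi(x)\,dx\qquad\text{for every Schwartz function }\varphi. \tag{1}$$

At most one finite measure satisfies (1). For integrable $f$, Fubini's theorem shows that (1) means $d\tau=\hat f(\xi)\,d\xi$, which is the formula used in [4].

Fix an even dimension $d$, vectors $q_m,k_n\in\mathbb R^d$, and positions $p_m,p_n\in\mathbb R$. Let $q_m^{(j)},k_n^{(j)}\in\mathbb R^2$ be the $j$-th coordinate pairs. For frequencies $\xi_0,\dots,\xi_{d/2-1}$, the rotated logit is

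$$\hat g=\sum_{j=0}^{d/2-1}\big(R(\xi_jp_m)\,q_m^{(j)}\big)^\top\big(R(\xi_jp_n)\,k_n^{(j)}\big),\qquad R(\theta)=\begin{bmatrix}\cos2\pi\theta&-\sin2\pi\theta\\ \sin2\pi\theta&\cos2\pi\theta\end{bmatrix}.$$

The three statements below are numbered as in [4].

**Proposition 3.1 (Unbiasedness).** *Let $f:\mathbb R\to\mathbb R$ be continuous and positive definite, with $f(0)=1$. Then its Fourier transform $\tau$ is a probability measure. If each $\xi_j$ has law $\tau$, then*

$$\mathbb E\,\hat g=q_m^\top k_n\,f(p_m-p_n).$$

*Proof.* Put

$$K(a,x)=\frac{1-\cos2\pi ax}{(2\pi x)^2},\qquad G(a)=\int f(x)K(a,x)\,dx, \tag{2}$$

with $K(a,0)=a^2/2$. The function $K$ is smooth and nonnegative, and $\partial_a^2K=\cos2\pi ax$. By scaling, $\int K(a,x)\,dx=C|a|$ for a finite constant $C$. Hence $|G(a)|\le C|a|$.

**Step 1: $G$ is convex.** By dominated convergence, $G$ is the pointwise limit as $L\to\infty$ of

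$$G_L(a)=\int_{-L}^{L}\Big(1-\frac{|x|}L\Big)f(x)K(a,x)\,dx=\frac1L\int_0^L\!\!\int_0^Lf(x-y)K(a,x-y)\,dx\,dy.$$

Differentiating twice gives

$$G_L''(a)=\frac1L\int_0^L\!\!\int_0^Lf(x-y)\big[\cos2\pi ax\,\cos2\pi ay+\sin2\pi ax\,\sin2\pi ay\big]\,dx\,dy.$$

The Riemann sums of this integral on uniform square grids are nonnegative, by positive definiteness. So each $G_L$ is convex, and therefore $G$ is convex.

**Step 2: its second derivative is $\tau$.** Since $G$ is convex and $|G(a)|\le C|a|$, its right derivative $G'_+$ is nondecreasing, right-continuous and bounded. Thus $\tau((a,b])=G'_+(b)-G'_+(a)$ defines a finite positive measure. For a Schwartz function $\varphi$, integrate by parts twice, insert (2), and integrate by parts twice more:

$$\int\varphi\,d\tau=\int\varphi''(a)G(a)\,da=\int f(x)\int\varphi''(a)K(a,x)\,da\,dx=\int f(x)\int\varphi(a)\cos(2\pi ax)\,da\,dx.$$

The boundary terms vanish by rapid decay, and Fubini's theorem applies because $\int|\varphi''(a)|\,C|a|\,da<\infty$. The last inner integral is the even part of $\hat\varphi$. Since $f$ is even, (1) follows.

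**Step 3: test against a Gaussian.** Fix $t\in\mathbb R$ and $s>0$. Take $\varphi(\xi)=e^{2\pi i\xi t-\pi s^2\xi^2}$, so that $\hat\varphi(x)=s^{-1}e^{-\pi(x-t)^2/s^2}$. Then (1) reads

$$\int e^{2\pi i\xi t-\pi s^2\xi^2}\,d\tau(\xi)=\int f(t+su)\,e^{-\pi u^2}\,du.$$

Let $s\to0$. Since $\tau$ is finite and $f$ is bounded and continuous, dominated convergence gives

$$\int e^{2\pi i\xi t}\,d\tau(\xi)=f(t). \tag{3}$$

At $t=0$, this says that $\tau$ has mass one.

**Step 4: average the rotation.** The real and imaginary parts of (3) say that $\mathbb E\,R(\xi_jt)=f(t)I_2$. Since $R(\alpha)^\top R(\beta)=R(\beta-\alpha)$ and $f$ is even,

$$\mathbb E\,\hat g=\sum_j\big(q_m^{(j)}\big)^\top\,\mathbb E\big[R(\xi_j(p_n-p_m))\big]\,k_n^{(j)}=q_m^\top k_n\,f(p_m-p_n).\qquad\blacksquare$$

The proof did not use independence of the frequencies. Independence enters only in the bound on the fluctuations.

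**Proposition 3.2 (Concentration).** *Suppose in addition that the $\xi_j$ are independent, and let $V=\sum_j\|q_m^{(j)}\|^2\|k_n^{(j)}\|^2$. If $V>0$, then for every $\epsilon>0$,*

$$P\Big(\frac2d\,\big|\hat g-q_m^\top k_n\,f(p_m-p_n)\big|\ge\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2d^2}{8V}\Big).$$

*If $V=0$, the error is identically zero.*

Appendix A.1 contains the proof.

#### 3.2.1 Periodic Kernels

**Corollary 3.3 (Periodic Case).** *Suppose that $f$ in Proposition 3.1 has period $T>0$, and let*

$$\alpha_\ell=\frac1T\int_0^Tf(x)e^{-2\pi i\ell x/T}\,dx\qquad(\ell\in\mathbb Z).$$

*Then $\alpha_\ell\ge0$, $\sum_\ell\alpha_\ell=1$, and $\tau=\sum_\ell\alpha_\ell\,\delta_{\ell/T}$. Both propositions therefore hold for frequencies drawn independently with $P(\xi_j=\ell/T)=\alpha_\ell$.*

*Proof.* By (3), $\int(1-\cos2\pi\xi T)\,d\tau=1-f(T)=0$. The integrand is positive outside $\frac1T\mathbb Z$, so $\tau$ is concentrated on that set. Now (3) is the uniformly convergent series $f(x)=\sum_\ell\tau(\{\ell/T\})\,e^{2\pi i\ell x/T}$. Integrating term by term gives $\alpha_\ell=\tau(\{\ell/T\})$. $\blacksquare$

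### 3.3 Application to Frequency Sampling

Since $G$ is even, its limiting slopes at $\pm\infty$ are opposite. They differ by $\tau(\mathbb R)=1$, so

$$\tau((-\infty,a])=\tfrac12+G'_+(a).$$

Inverse transform sampling now gives one procedure for all kernels in Proposition 3.1. It covers, for example, $\frac12(\cos x+\cos\sqrt2x)$, which is neither integrable nor periodic.

> **Algorithm 1: Sampling rotation frequencies**
>
> 1. Form $G$ from $f$ by (2).
> 2. Draw $U_0,\dots,U_{d/2-1}$ independently and uniformly from $(-\frac12,\frac12)$.
> 3. Return $\xi_j=\min\{a:G'_+(a)\ge U_j\}$ for each $j$.

As a check, take the cosine prior $f(x)=\cos2\pi bx$ of [4], where $b=1/T$. Here

$$f(x)K(a,x)=\tfrac12K(a+b,x)+\tfrac12K(a-b,x)-K(b,x),$$

so $G(a)=C\max(|a|-b,0)$. The slope has two equal jumps, at $\pm b$. The algorithm returns $\pm1/T$ with probability $\frac12$ each, in agreement with [4].

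## 4 Comparison with Earlier Proofs

The simplest complete earlier argument we know combines the standard proof of Bochner's theorem with the rotation calculation of [4] or [10]. Table 1 compares it with ours.

**Table 1: What each complete argument requires.**

| Task | Earlier route | This paper |
|---|---|---|
| Positivity | Average over a square | The same |
| Approximating kernels | Prove that their transforms are integrable, then invert them | Not needed |
| Existence of $\tau$ | Lévy's continuity theorem, which rests on a tightness estimate, Helly selection and weak convergence | A pointwise limit of convex functions is convex |
| Identity (3) | Pass the inversion formulas to the weak limit | One Gaussian test of $\tau$ |
| Periodic case | Herglotz's theorem | Put $t=T$ in (3) |
| Concentration | McDiarmid's inequality | Exponential moment of an independent sum |

The saving is in the analysis. A reader who takes Bochner's theorem as given needs only Step 4, for which we claim no novelty. A reader who treats the existence of the law $\tau$ as a hypothesis, as the wording of the statement in [4] permits, needs only Steps 3 and 4. Our construction uses one-dimensional positions, as does the theorem of [4].

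## 5 Conclusion

The frequency law behind Random Fourier Rotations is the second derivative of the explicit convex function (2). This description replaces the compactness argument in the usual construction of that law. A single Gaussian test then yields unbiasedness for every real, continuous, normalized positive definite kernel.

## References

[1] B. von Bahr. On the convergence of moments in the central limit theorem. *Ann. Math. Statist.* 36 (1965), 808–818.

[2] S. Bochner. *Vorlesungen über Fouriersche Integrale.* Akademische Verlagsgesellschaft, Leipzig, 1932.

[3] R. V. Chacon. Potential processes. *Trans. Amer. Math. Soc.* 226 (1977), 39–58.

[4] Y. Chen, J. Ainslie, K. Choromanski, X. Gao, S.-L. Wu, Y. Yuan and Q. Sun. ClockRoPE: Random Fourier Rotations for Temporal Routine Modeling. arXiv:2607.26369, 2026.

[5] H. Cramér. On the representation of a function by certain Fourier integrals. *Trans. Amer. Math. Soc.* 46 (1939), 191–201.

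[6] T. Franosch. Fundamental problems in Statistical Physics XIV: Lecture on Correlation and response functions in statistical physics. arXiv:2603.29481, 2026.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[8] P. Massart. *Concentration Inequalities and Model Selection.* Lecture Notes in Mathematics 1896, Springer, 2007.

[9] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems* 20, 2007.

[10] I. Reid, A. Sehanobish, C. Höfs, B. Mlodozeniec, L. Vulpius, F. Barbero, A. Weller, K. Choromanski, R. E. Turner and P. Veličković. Rotary Position Encodings for Graphs. arXiv:2509.22259.

[11] B. Riemann. *Über die Darstellbarkeit einer Function durch eine trigonometrische Reihe.* Habilitationsschrift, Göttingen, 1854.

[12] J. Su et al. RoFormer: Enhanced Transformer with Rotary Position Embedding. arXiv:2104.09864, 2021.

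[13] T. Tlas. Nonstandard proofs of Herglotz, Bochner and Bochner–Minlos theorems. *J. Fourier Anal. Appl.* 21 (2015), 1–10.

## A Proofs

### A.1 Proof of Proposition 3.2

The bound is an instance of Hoeffding's inequality [7]. We include its usual proof (see [8]) for completeness.

Let $X_j$ be the $j$-th summand of $\hat g$. Rotations preserve length, so $|X_j|\le c_j:=\|q_m^{(j)}\|\,\|k_n^{(j)}\|$. If $V=0$, then $\hat g$ and its mean both vanish. Assume now that $V>0$.

Set $\psi_j(\lambda)=\log\mathbb E\,e^{\lambda(X_j-\mathbb EX_j)}$, so that $\psi_j(0)=\psi_j'(0)=0$. The second derivative $\psi_j''(\lambda)$ is the variance of $X_j$ under the probability law with density proportional to $e^{\lambda X_j}$. It is therefore at most $c_j^2$, and $\psi_j(\lambda)\le\lambda^2c_j^2/2$ for all real $\lambda$.

For $u,\lambda>0$ and either sign, independence and Markov's inequality give

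$$P\big(\pm(\hat g-\mathbb E\hat g)\ge u\big)\le e^{-\lambda u+\lambda^2V/2}.$$

Take $\lambda=u/V$ and $u=\epsilon d/2$, add the two bounds, and substitute the mean from Proposition 3.1. $\blacksquare$
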